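# Context-Dependent Clustering of Bandits without the Hardness Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of Gentile et al. (2017) for context-dependent clustering of bandits has two parts. One is $d\sqrt V$, where $V$ sums over the $T$ rounds the inverse fraction of the population that agrees with the served user. The other is a hardness term, which makes the bound vacuous unless each of the $n$ users is shown items in all $d$ directions. We determine what can be guaranteed without it. On arbitrary data, over a wide range of parameters, the minimax regret is
$$\tilde\Theta\big(\sqrt d\;V^{1/3}(nT)^{1/6}\big).$$
In particular, the hardness term cannot be replaced by any polynomial start-up cost: even with $V\le 2T$, the regret can be $n^{1/6}\sqrt T$ up to logarithmic factors. The matching algorithm improves polynomially on learning each user separately, with no diversity or distributional assumption on users or items.

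## 1. Introduction

A recommender system usually chooses from a short list retrieved for the user being served. Different users therefore see different parts of the catalog. Two users may agree on an item although only one of them is ever shown anything like it, and it is unclear whether a learner can profit from such agreement.

Gentile et al. (2017) model agreement by letting each item $x$ split the users into clusters of equal expected payoff, separated by a gap $\gamma$. Let $N_i(x)$ be the cluster of user $i$, and let $\bar x_t$ be the item recommended to user $i_t$ in round $t$. Their Theorem 1 and Lemma 3 bound the regret of their algorithm, CAB, by
$$\tilde O\Big(c\,n\sqrt d\cdot \mathrm{HD}+d\sqrt{\bar V}\Big),\qquad \bar V=\sum_{t=1}^T\frac{n}{|N_{i_t}(\bar x_t)|}.\tag{1}$$
Here $c$ is the list length. The hardness HD is the time needed for every user's correlation matrix to become large in every direction, whichever items are played. If a single user misses a single direction, then $\mathrm{HD}=T$. For such data the authors point to independent learners, whose regret $\tilde O(\sqrt{ndT})$ makes no use of the clusters.

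This paper asks how much of the second term of (1) survives when the first is removed. The answer is the weighted geometric mean
$$\big(\sqrt{dV}\big)^{2/3}\big(\sqrt{ndT}\big)^{1/3},$$
where $V$ is the version of $\bar V$ that does not depend on the learner's choices. The lower bound hides a small set of users at the leaves of a random decision tree. The upper bound comes from an algorithm that never estimates a neighborhood. It learns a small panel of reference users and audits the panel's predictions on randomly chosen users.

### 1.1. Related Work

Online clustering of linear bandits goes back to Gentile et al. (2014), and item-dependent clusters appear in Li and Kar (2015) and Li et al. (2016). The closest result to ours is (1), whose authors ask for lower bounds for their model. Later analyses of a single fixed partition keep a diversity assumption on the items, either stochastic (Li et al., 2019) or smoothed (Li et al., 2025). Gentile et al. (2014, Appendix A.5) discuss adversarial items when every item separates all clusters of one fixed partition. Matching bounds are known for a fixed partition with finitely many arms and random arrivals (Lee et al., 2023; Lu and Zhang, 2026). We know of no earlier lower bound showing that the hardness term in (1) is needed, and of no earlier bound in terms of neighborhood sizes that avoids it.

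Several tools are borrowed. Staged elimination is due to Auer (2002) and Chu et al. (2011), and the update for sleeping experts to Freund et al. (1997). Our layers combine random checking, as in Helmbold et al. (2000), with a trade-off between mistakes and abstentions in the spirit of Sayedi et al. (2010). The lower bound uses the polynomial designs of Nisan and Wigderson (1994), the private-coordinate argument for hashing of Siegel (2004), and a recursive form of the truncated likelihood ratio method (Ingster and Suslina, 2003).

## 2. Notation and Preliminaries

Each user $i\in\{1,\dots,n\}$ has an unknown unit vector $u_i\in\mathbb R^d$. In round $t$ the learner sees a user $i_t$ and a nonempty list $C_t$ of at most $c$ vectors of norm at most 1. It picks $\bar x_t\in C_t$. The payoff of $x$ in round $t$ is drawn, independently of the past, from a fixed law on $[-1,1]$ with mean $f_t(x)=u_{i_t}^\top x$. The sequence $\{i_t,C_t\}_{t=1}^T$ is arbitrary but fixed in advance. The regret is
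$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in C_t}f_t(x)-f_t(\bar x_t)\Big).$$

The *$\gamma$-gap assumption*, with $0<\gamma\le1$, says that for every offered item $x$, any two distinct values among $u_1^\top x,\dots,u_n^\top x$ differ by at least $\gamma$. We write
$$N_i(x)=\{j:u_j^\top x=u_i^\top x\},\qquad \beta_t=\max_{x\in C_t}\frac n{|N_{i_t}(x)|}.$$
We call $\sum_t\beta_t$ the *load*, and $V\in[T,nT]$ denotes an upper bound on it.

The load is at least $\bar V$, so our lower bound applies to the quantity in (1) as well. On the i.i.d. data of Gentile et al. (2017), the proof of their Lemma 2 bounds the load just as it bounds $\bar V$.

The notation $\tilde O$ hides powers of $\log(cT)$, and $\|x\|_A=\sqrt{x^\top Ax}$.

## 3. The Panel Algorithm

The algorithm is given $n,d,c,T,\gamma$ and $V$. We assume $T\ge nd$, since otherwise the bound we prove is trivial. Put
$$w_s=2^{-s},\qquad s_0=\lceil\log_2(8/\gamma)\rceil,\qquad s_1=\lceil\tfrac12\log_2T\rceil .$$

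> **Algorithm 1 (PANEL), round $t$.**
> 1. Set $C=C_t$.
> 2. For $s=1,\dots,s_1$, hand $(i_t,C)$ to stage $s$, which does one of two things.
>    - It *spends* the round: it plays an item of $C$, and the round ends.
>    - It *answers* with estimates $\hat f(x)$ for $x\in C$. Then remove from $C$ every $x$ with $\hat f(x)<\max_C\hat f-6w_s$.
> 3. If all stages answer, play any item of $C$.

An answer of stage $s$ is *wrong* if $|\hat f(x)-f_t(x)|>3w_s$ for some $x\in C$.

**Individual Estimates.** The routine $\mathrm{EST}(w)$ handles rounds of one user. Let $\alpha=1+\sqrt{2\ln(2cT^3)}$, and start from $M=I$ and $r=0$.

A round is *novel* if some $x\in C$ has $\alpha\|x\|_{M^{-1}}>w$. The first such $x$ is its *probe*. The routine plays the probe, observes $y$, and adds $xx^\top$ to $M$ and $yx$ to $r$. On other rounds it returns the estimates $x^\top M^{-1}r$. Which rounds are novel does not depend on the routine's payoffs.

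Each stage $s\le s_0$ runs one copy of $\mathrm{EST}(w_s)$ per user. The estimates of stage $s_0$ are called *coarse* and are denoted $\tilde f_t(x)$.

**Panels.** Fix a $(1/T)$-net of the unit sphere consisting of at most $(3T)^d$ unit vectors. For an integer $B\ge1$, a *$B$-panel* is a tuple of $\lceil B\ln(2cT)\rceil$ net points. There are at most $e^{H_B}$ of them, where
$$H_B=\lceil B\ln(2cT)\rceil\, d\ln(3T)=\tilde O(Bd).$$
A member $z$ of a panel *matches* $x$ if $|z^\top x-\tilde f_t(x)|\le\gamma/4$. A panel $e$ is *awake* if every item of the current list has a match. It then predicts $e(x)=z^\top x$, using the first match $z$. Otherwise it is *asleep*.

A stage $s>s_0$, with $w=w_s$, consists of *layers* $0,\dots,L$, where $L=\lfloor\log_2\sqrt{V/d}\rfloor$, followed by a *pool*. Rounds enter at layer 0.

**Layers.** Layer $l$ sets
$$B=2^l,\qquad A=\max\{V/B,H_B\},\qquad \eta=H_B/A,\qquad \pi=Bw/\sqrt V.$$
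It keeps a weight, initially 1, for each $B$-panel. The rounds it receives from each user are cut into consecutive *sessions* of nominal lengths $1,2,4,\dots$. A session of nominal length $\ell$ is *audited* with probability $\min\{1,\pi\ell\}$, independently of everything else.

Each session has its own copy of $\mathrm{EST}(w)$, whose estimates we denote $\check f$. In an unaudited session only the matrix $M$ is maintained. The first applicable rule below decides each round.

1. If the round is novel for its session, spend it on the probe if the session is audited. If not, *divert* it to the pool.
2. If the sleeping panels hold more than half of the weight, multiply their weights by $e^{-\eta}$ and *forward* the round to layer $l+1$. A round forwarded by layer $L$ is spent on an arbitrary item of $C$.
3. Answer with weighted medians $\hat f(x)$ of the awake panels' predictions. If the session is audited and $|\hat f(x)-\check f(x)|>2w$ for some $x$, make a *correction*: for the first such $x$, set to zero the weight of every awake panel with $|e(x)-\check f(x)|>2w$.

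**The Pool.** Let $F(w)=2\alpha^2d\ln(1+T)/w^2$, and set
$$T'=\min\{T,\,(L+1)\,n\,(1+\log_2T)F(w)\},$$
$$B=\Big\lceil\Big(\frac{V^2w^2}{cdT'}\Big)^{1/3}\Big\rceil,\qquad p=\min\Big\{1,\frac1w\sqrt{\frac{cH_B}{T'}}\Big\}.$$
The pool keeps its own weights on $B$-panels, initially 1. Its estimate $\hat f(x)$ is the weighted mean of the awake panels' predictions, or 0 if none is awake.

With probability $1-p$ it answers with $\hat f$. Otherwise it plays a uniformly random $x\in C$, observes $y$, and multiplies the weight of each awake panel $e$ by
$$\exp\Big(\tfrac18\big[(\hat f(x)-y)^2-(e(x)-y)^2\big]\Big).$$

## 4. Regret Analysis

The following two theorems are our main results. All proofs are in the appendices.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $n$. Let $\Lambda=(\log_2n)^{C_0}$, and suppose*
$$d\ge\Lambda,\qquad T\ge\Lambda nd^2,\qquad 2T\le V\le nT.$$
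*There is a sequence $\{i_t,C_t\}_{t=1}^T$, with users in round-robin order and $|C_t|\le2$, with the following property. For every algorithm, even one that knows the sequence, there are user vectors and payoff laws with gap $1/(\Lambda\sqrt d)$, load at most $V$ and at most $\Lambda$ clusters per item, such that*
$$R_T\ge\Lambda^{-1}\sqrt d\;V^{1/3}(nT)^{1/6}.$$

**Theorem 2.** *On every instance with gap $\gamma$ and load at most $V$, PANEL satisfies*
$$R_T=\tilde O\Big(\frac{nd}\gamma+d\sqrt V+\sqrt{cd}\;V^{1/3}(nT)^{1/6}\Big).$$

The exponents have an informal explanation, in which we ignore $c$, $d$ and logarithms. A good $B$-panel is awake in all but $V/B$ rounds, and learning it costs $\sqrt{BT}$. In the remaining rounds, errors well above $\sqrt{n/T}$ can be exposed by auditing individual users. Smaller errors cannot, and they cost $\sqrt{n/T}\cdot V/B$. Balancing the two costs gives $V^{1/3}(nT)^{1/6}$.

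Theorem 2 rests on four lemmas. The first is standard. We call an estimate of $\mathrm{EST}(w)$ *accurate* if its error is at most $w$.

**Lemma 1.** *On a fixed sequence of at most $T$ lists, $\mathrm{EST}(w)$ has at most $F(w)$ novel rounds. In each other round, all its estimates are accurate with probability at least $1-T^{-3}$.*

The next lemma is where the cluster structure enters. The users who form the panel need never be served.

**Lemma 2.** *Suppose $s_0<s_1$. For every $B$ there is a $B$-panel $e_B$, depending only on the instance, with the following property. If the coarse estimates are accurate, then $e_B$ is asleep in at most $V/B$ rounds, and each of its predictions has error at most $1/T$.*

We call the stages $s\le s_0$, the layers and the pools *components*. For the analysis, give each component its own independent table of payoffs for all pairs $(t,x)$. The component that plays in a round reads the payoff from its table. This leaves the law of the process unchanged.

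Rounds move through the components in one direction, and no information moves back. Hence the input of a component is independent of its own table and coins. The tables also define $\check f$ in unaudited sessions, as the estimate that an audit would have produced.

**Lemma 3.** *Fix the input and the table of layer $l$, and let $T_l$ be the number of rounds it receives. Suppose the coarse estimates and the estimates of all its sessions are accurate. Then the layer forwards at most $8A$ rounds. In expectation over its coins, it plays at most $2\pi T_lF(w)$ probes and gives at most $8H_B(1+1/\pi)$ wrong answers.*

**Lemma 4.** *Fix the input of a pool, and suppose the coarse estimates are accurate. The expected number of rounds that the pool spends or answers wrongly is at most $2\sqrt{cH_BT'}/w+V/B$.*

Comparing the two theorems gives the minimax rate.

**Corollary 1.** *Fix $c\ge2$. Let $n$ be large, $d\ge\Lambda$, $\gamma\le1/(\Lambda\sqrt d)$, $T\ge n^2d/\gamma^2$ and $2T\le V\le nT/d^3$. The minimax regret over instances with gap $\gamma$ and load at most $V$ is $\tilde\Theta\big(\sqrt d\,V^{1/3}(nT)^{1/6}\big)$.*

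Indeed, under these conditions Theorem 1 applies, and the last term of Theorem 2 dominates the other two.

**Corollary 2.** *No algorithm guarantees, on all instances with $c=2$,*
$$R_T\le\mathrm{poly}(n,d,1/\gamma,\log T)+\mathrm{poly}(d,1/\gamma,\log(nT))\;\mathbb E\sqrt{\bar V}.$$

To see this, apply Theorem 1 with $V=2T$, $d=\lceil\Lambda\rceil$ and $T$ a large fixed power of $n$.

**Remark 1.** Theorem 2 remains true if $n/|N_{i_t}(x)|$ is replaced by $1/\mu(N_{i_t}(x))$ in the load, for any distribution $\mu$ on users. One samples from $\mu$ in the proof of Lemma 2. The learner need not know $\mu$.

## 5. Conclusions and Further Research

On arbitrary data, large neighborhoods reduce the regret of independent learners by a factor $(nT/V)^{1/3}$. The second term of (1) would suggest the exponent $1/2$, which is unattainable.

Several questions remain. PANEL needs the bound $V$, whereas CAB does not, and its running time is exponential. Our guarantee is in expectation and for sequences fixed in advance. For $V>nT/d^3$ and fixed $c$, the leading terms of our bounds can differ by a factor of up to $\sqrt d$. Finally, the logarithmic factors in Theorem 1 are large, so it describes growth rates rather than practical problem sizes.

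## A. Proofs for the Upper Bound

Layers and pools exist only if $s_0<s_1$. In that case $1/T\le w_{s_1}\le w_{s_0}\le\gamma/8$.

**Proof of Lemma 1.** Each probe $x$ multiplies $\det M$ by $1+\|x\|^2_{M^{-1}}$, and $w^2/\alpha^2<\|x\|^2_{M^{-1}}\le1$. So it increases $\ln\det M$ by at least $w^2/(2\alpha^2)$. Since $\det M\le(1+T)^d$, the first claim follows.

In any other round, let $x_k$ be the earlier probes and $\xi_k$ their payoff noises. The probes are deterministic. The estimation error at $x$ is
$$\sum_k(x^\top M^{-1}x_k)\,\xi_k-x^\top M^{-1}u,$$
where $u$ is the user's vector. The last term has absolute value at most $\|x\|_{M^{-1}}$. Also $\sum_k(x^\top M^{-1}x_k)^2\le\|x\|^2_{M^{-1}}$. By Hoeffding's inequality, the sum exceeds $(\alpha-1)\|x\|_{M^{-1}}$ in absolute value with probability at most $1/(cT^3)$. A union bound over the list finishes the proof. $\square$

**Proof of Lemma 2.** Draw $\lceil B\ln(2cT)\rceil$ users independently and uniformly. If $\beta_t\le B$ and $x\in C_t$, the sample misses $N_{i_t}(x)$ with probability at most $1/(2cT)$. Some sample therefore meets all these neighborhoods. Let $e_B$ consist of the net points nearest to its user vectors.

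Let $z$ be the member representing user $j$. If $j\in N_{i_t}(x)$, then $|z^\top x-\tilde f_t(x)|\le1/T+\gamma/8\le\gamma/4$, so $z$ matches $x$. Hence $e_B$ can sleep only when $\beta_t>B$, which happens at most $V/B$ times.

Conversely, if $z$ matches $x$, then
$$|u_j^\top x-f_t(x)|\le1/T+\gamma/4+\gamma/8<\gamma.$$
The gap assumption forces $u_j^\top x=f_t(x)$, so the prediction has error at most $1/T$. $\square$

**Proof of Lemma 3.** *Forwards and corrections.* The predictions of $e_B$ are within $1/T+w\le2w$ of $\check f$, so no correction removes it. Its weight stays at least $e^{-\eta V/B}\ge e^{-H_B}$.

A correction removes all awake panels on one side of a weighted median, including those at the median. They hold at least a quarter of the total weight. Since $\eta\le1$, a forward multiplies the total weight by at most $1-(1-e^{-\eta})/2\le e^{-\eta/4}$. After $k_1$ corrections and $k_2$ forwards we therefore have
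$$e^{-H_B}\le e^{H_B}(3/4)^{k_1}e^{-\eta k_2/4}.$$
Thus $k_1\le8H_B$ and $k_2\le8A$, whatever the coins.

*Probes.* Let $\ell_\sigma$ be the nominal length of session $\sigma$. These lengths sum to at most $2T_l$. Session $\sigma$ is audited with probability at most $\pi\ell_\sigma$, and then plays at most $F(w)$ probes.

*Wrong answers.* Call an answered round *discrepant* if $|\hat f(x)-\check f(x)|>2w$ for some $x$, whether or not its session is audited. Every wrong answer is discrepant. Let $I_\sigma$ indicate that session $\sigma$ contains a discrepant round.

The coin of $\sigma$ has no effect on the weights before the first discrepant round of $\sigma$. Hence $I_\sigma$ is a function of the other sessions' coins. An audited session with $I_\sigma=1$ causes a correction, so
$$\sum_\sigma\min\{1,\pi\ell_\sigma\}\,\mathbb E I_\sigma\le8H_B.$$
A session has at most $\ell_\sigma I_\sigma$ discrepant rounds. The sessions with $\pi\ell_\sigma<1$ thus have at most $8H_B/\pi$ of them in expectation. The other sessions are always audited, so each of their discrepant rounds is a correction. They contribute at most $8H_B$. $\square$

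**Proof of Lemma 4.** Each layer has at most $n(1+\log_2T)$ sessions, and each session diverts at most $F(w)$ rounds. So the pool receives at most $T'$ rounds. In expectation it spends at most $pT'\le\sqrt{cH_BT'}/w$ of them. If $p=1$ it never answers, and we are done.

Suppose $p<1$. For $y\in[-1,1]$, the map $a\mapsto e^{-(a-y)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality, the total weight never increases. The weight of $e_B$ is thus at most $e^{H_B}$, which means
$$\sum\big[(\hat f(x)-y)^2-(e_B(x)-y)^2\big]\le8H_B,$$
where the sum is over the spent rounds in which $e_B$ is awake.

Given the past and the played item $x$, a summand has mean at least $(\hat f(x)-f_t(x))^2-T^{-2}$. Each item is played with probability at least $p/c$. Therefore
$$\frac pc\;\mathbb E\sum_{t:\ e_B\text{ awake}}\ \max_{x\in C}\big(\hat f(x)-f_t(x)\big)^2\le9H_B,$$
where $t$ ranges over the pool's rounds. These rounds contain, in expectation, at most $cH_B/(pw^2)=\sqrt{cH_BT'}/w$ wrong answers. The panel $e_B$ sleeps in at most $V/B$ further rounds. $\square$

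**Proof of Theorem 2.** Suppose stages $1,\dots,s$ all answer a round and none is wrong. By induction, an optimal item survives, and every survivor is within $12w_s$ of optimal.

Charge each round to the first stage $s$ that spends it or answers it wrongly. Its regret is at most $24w_s$, also when $s=1$. The rounds charged to no stage cost at most $12w_{s_1}T\le12\sqrt T$ in total.

There are $O(\log^2T)$ components. Apply Lemma 1 conditionally on the input of each. With probability $1-\tilde O(T^{-2})$, all copies of EST are accurate, including those of unaudited sessions. The failure of this event costs $\tilde O(1)$. It remains to add up the charges under the hypotheses of the lemmas.

A stage $s\le s_0$ spends at most $nF(w_s)$ rounds. Since $w_{s_0}\ge\gamma/16$, these stages cost $\tilde O(nd/\gamma)$.

Now fix a later stage, with $w=w_s$. For $l\le L$ we have $2^ld\le V/2^l$, so layer $l$ has $A=\tilde O(V/2^l)$. Lemma 3 and $T_0\le V$ give $T_l=\tilde O(V/2^l)$ for every $l$. The expected number of probes and wrong answers in layer $l$ is then
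$$\tilde O\Big(\frac{2^lw}{\sqrt V}\cdot\frac V{2^l}\cdot\frac d{w^2}+2^ld\cdot\frac{\sqrt V}{2^lw}\Big)=\tilde O\Big(\frac{d\sqrt V}w\Big).$$
Layer $L$ forwards $\tilde O(\sqrt{dV})$ rounds. Hence the layers cost $\tilde O(d\sqrt V)$.

By Lemma 4 and the choice of $B$, the pool costs
$$O\big(\sqrt{cH_BT'}+wV/B\big)=\tilde O\big((cdV\,T'w)^{1/3}+\sqrt{cdT}\big).$$
Moreover $T'w\le\sqrt T\sqrt{T'w^2}=\tilde O(\sqrt{ndT})$. As $V\ge T$, the pool costs $\tilde O(\sqrt{cd}\,V^{1/3}(nT)^{1/6})$. Summing over the stages proves the theorem. $\square$

## B. Constructing the Hard Instances

Let $b=\lceil\log_2n\rceil$, which we take to exceed a large absolute constant. All implied constants are absolute. We first study a simple game, and then realize many independent copies of it in the clustering model.

### B.1. A Game with a Hidden Set

Fix integers $h,\tau\ge1$ with $4b^{3h}\le n$, so that $h\le b$. Put
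$$B=b^h,\qquad n_0=4B^3,\qquad \epsilon=b^{-5}\tau^{-1/2}.$$
Each of $n_0$ users is served $\tau$ times, in a fixed order. The learner chooses between a *safe* action, which pays 0, and a *risky* action, which pays $\pm1$. The risky action has mean $\epsilon$ for users in a hidden set $S$, and mean $-\epsilon$ for the others. We generate $S$ from a tree of random hash functions.

**Hash functions.** Let $p_K$ be the largest atom of the $\mathrm{Binomial}(K,1/2)$ law. We use the standard facts that $1-1/K\le p_K/p_{K-1}\le1$, and that $(2K)^{-1/2}\le p_K\le K^{-1/2}$ for even $K\ge2$.

Let $K$ be the least even integer with $p_K\le b^{-2}$. Then $b^4/2\le K\le b^4+1$ and $p_K\ge(1-O(b^{-4}))b^{-2}$. Set $\mathcal K=\{K/2,\dots,K/2+b-1\}$.

Choose a prime $q\in[K,2K]$, and give the users distinct polynomials of degree less than $b$ over $\mathbb F_q$. Let $z_i\in\{0,1\}^{Kq}$ indicate the graph of user $i$'s polynomial on $K$ fixed points. Each $z_i$ has $K$ ones, and any two share fewer than $b$ of them.

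A *random hash* is the map $\chi(i)=a^\top z_i$, with $a$ uniform on $\{0,1\}^{Kq}$. For $0\le j<b$,
$$\frac{\mathbb P(\chi(i)=K/2+j)}{p_K}=\prod_{k=1}^j\frac{K/2-k+1}{K/2+k}\ge1-\frac{2b^2}K.$$
Consequently
$$(1-O(b^{-2}))\,b^{-2}\le\mathbb P(\chi(i)=k)\le b^{-2}\qquad(k\in\mathcal K).\tag2$$

Among $r\le b$ distinct users, each has at least $K-b^2$ ones shared with none of the others. Conditioning on the coordinates of $a$ outside these private positions makes their hash values independent. Since $p_{K-b^2}\le p_K\,K/(K-b^2)$, we obtain, for any values $k_1,\dots,k_r$,
$$\mathbb P\big(\chi(i_1)=k_1,\dots,\chi(i_r)=k_r\big)\le\big((1+O(b^{-2}))\,b^{-2}\big)^r.\tag3$$

**The tree.** The nodes are the words $v$ over $\mathcal K$ of length $|v|\le h$. Words of length $h$ are leaves. Each internal node $v$ gets an independent random hash $\chi_v$, with vector $a_v$. Let $U_\emptyset$ be the set of all $n_0$ users, and define
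$$U_{vk}=\{i\in U_v:\chi_v(i)=k\}\qquad(v\text{ internal},\ 0\le k\le K).$$

The leaves are the *positive terminals*. The words $vk$ with $v$ internal and $k\notin\mathcal K$ are the *negative terminals*. The sets $U_\omega$ of the terminals $\omega$ partition the users. Let $l_i$ be the length of user $i$'s terminal, and let $S$ be the set of users whose terminal is positive. Call the tree *typical* if
$$|S|\ge2B^2\qquad\text{and}\qquad\sum_ib^{l_i}\le b^3n_0.$$

**Lemma 5.** *The tree is typical with probability $1-O(1/b)$.*

*Proof.* Multiply (2) along paths and sum over the $B$ leaves. Since $h\le b$, this gives $\mathbb P(i\in S)=(1-O(1/b))/B$. For $i\ne j$, apply (3) at the nodes common to two paths and (2) at the others. This gives $\mathbb P(i,j\in S)\le(1+O(1/b))/B^2$.

Hence $\mathbb E|S|=(1-O(1/b))4B^2$ and $\mathrm{Var}|S|=O(B^2+B^4/b)$. Chebyshev's inequality handles the first condition.

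The event $l_i=l$ requires user $i$ to reach a node of length $l-1$, which has probability at most $b^{-(l-1)}$. So $\mathbb E\,b^{l_i}\le hb\le b^2$, and Markov's inequality handles the second condition. $\square$

The main step is to show that adaptive sampling cannot detect $S$. Put $Q=\tau B^2$, and stop the learner after $Q$ risky plays if it makes that many. Let $\mathbb P_0$ be the law of the resulting transcript when $S=\emptyset$. Let $\mathbb P_1$ be its law when $S$ comes from a random tree.

**Lemma 6.** *For every learner, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is $O(1/b)$.*

*Proof.* Index time by risky plays, and freeze all processes when the transcript ends. A risky play with payoff $y$ has likelihood ratio $(1+\epsilon y)/(1-\epsilon y)$.

For a set $U$ of users, let $\mathcal L_{U,0}$ be the running product of these ratios over the plays for users in $U$. With $U^k=U\cap\chi^{-1}(k)$, define
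$$\mathcal L_{U,j}=\mathbb E_\chi\prod_{k\in\mathcal K}\mathcal L_{U^k,j-1}.$$
The final value of $\mathcal L_{U_\emptyset,h}$ is $d\mathbb P_1/d\mathbb P_0$.

*Step 1: truncation at every node.* Let $\delta=b^{-3}$ and $\kappa=(1+2\delta)^b$, so that $\kappa^h\le2$. Define recursively
$$Y_{U,0}=\mathcal L_{U,0},\qquad Y_{U,j}=\mathbb E_\chi\prod_{k\in\mathcal K}Z_{U^k,j-1},$$
where $Z_{U,j}$ is $Y_{U,j}$ stopped at the first time that $|Y_{U,j}-1|>\delta$. We claim that, for all $U$ and $0\le j\le h$:

- $Z_{U,j}$ is a $\mathbb P_0$-martingale that starts at 1 and moves only on plays for users in $U$.
- Its increments have absolute value at most $3\epsilon(\kappa/b)^j\le6\epsilon b^{-j}$.
- $|Z_{U,j}-1|\le2\delta$ at all times.

The third property follows from the second, because $6\epsilon\le\delta$. For $j=0$ the first is clear, and an increment is at most $(1+\delta)2\epsilon/(1-\epsilon)\le3\epsilon$.

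For $j\ge1$, consider a play for user $i$. For each $\chi$, at most one factor of the product moves, and which one is determined before the payoff is drawn. The martingale property follows. A factor can move only if $i\in U$ and $\chi(i)\in\mathcal K$, and the latter has probability at most $1/b$ by (2). The other factors have product at most $\kappa$. This proves the claim.

*Step 2: the loss from truncation.* Let $\Gamma_{U,j}=(Z_{U,j}-\mathcal L_{U,j})_+$, evaluated at the end of the transcript. If $Z_{U,j}$ was stopped, then $\Gamma_{U,j}\le2$. If it was not stopped and $j=0$, then $\Gamma_{U,j}=0$. If it was not stopped and $j\ge1$, telescoping gives
$$\Gamma_{U,j}\le\mathbb E_\chi\Big[\prod_kZ_{U^k,j-1}-\prod_k\min\{Z_{U^k,j-1},\mathcal L_{U^k,j-1}\}\Big]\le\kappa\,\mathbb E_\chi\sum_k\Gamma_{U^k,j-1}.$$
Unrolling this recursion yields
$$\mathbb E_0\,\Gamma_{U_\emptyset,h}\le4\sum_v\mathbb P\big(Z_{U_v,h-|v|}\text{ is stopped}\big).\tag4$$
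On the right, the transcript has law $\mathbb P_0$ and the tree is drawn *independently* of it.

*Step 3: stopping is rare.* Fix a node $v$ and put $j=h-|v|$. Let $Q_i\le\tau$ count the risky plays for user $i$, and let $Q(U)=\sum_{i\in U}Q_i$.

First condition on the transcript. By (3), any $r\le b$ distinct users all lie in $U_v$ with probability at most $\theta^r$, where $\theta=2b^{-2|v|}$. Expand $Q(U_v)^b$ and sum over one index at a time. A new user contributes at most $\theta Q=2\tau b^{2j}$, and a repeated user contributes at most $b\tau$. Thus
$$\mathbb E\,Q(U_v)^b\le(2\tau b^{2j}+b\tau)^b\le(2\tau b^{2j+1})^b.$$
So $Q(U_v)>4\tau b^{2j+1}$ has probability at most $2^{-b}$.

Next condition on the tree, and apply Azuma's inequality to $Z_{U_v,j}$ along the first $4\tau b^{2j+1}$ plays for users in $U_v$. The probability that it is stopped while $Q(U_v)\le4\tau b^{2j+1}$ is at most
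$$2\exp\Big(-\frac{\delta^2}{2\cdot4\tau b^{2j+1}\cdot36\epsilon^2b^{-2j}}\Big)=2e^{-b^3/288}\le2^{-b}.$$

There are at most $2B\le2\cdot2^{b/3}$ nodes, so the right side of (4) is $O(1/b)$. Finally, the total variation distance equals
$$\mathbb E_0(1-\mathcal L_{U_\emptyset,h})_+\le2\delta+\mathbb E_0\,\Gamma_{U_\emptyset,h}=O(1/b).\qquad\square$$

Let $\Pi$ be the following prior. With probability $1/2$, draw a tree conditioned on being typical. Otherwise take the *null tree*, whose only terminal is the empty word, declared negative. The null tree has $S=\emptyset$ and $l_i=0$ for all $i$. Every tree in the support of $\Pi$ satisfies
$$\sum_ib^{l_i}\le b^3n_0,\qquad\sum_{\omega\text{ terminal}}b^{-|\omega|}\le K+1.\tag5$$
The second bound holds because there are at most $(K+1)b^{l-1}$ terminals of each length $l\in\{1,\dots,h\}$, and $h\le b$.

**Lemma 7.** *Under $\Pi$, every learner has expected regret at least $B^2\sqrt\tau/(4b^5)$ in the game.*

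*Proof.* Let $E$ be the event that the learner makes at least $Q$ risky plays. Under the null tree, $E$ implies regret at least $\epsilon Q$. Under a typical tree, the users of $S$ have at least $2Q$ rounds, so the complement of $E$ implies regret at least $\epsilon Q$.

By Lemmas 5 and 6, the probabilities of $E$ in these two cases differ by $O(1/b)$. The expected regret is therefore at least $\epsilon Q/4$. $\square$

### B.2. Proof of Theorem 1

**Parameters.** Let $G=\lceil V/(b^4T)\rceil$, and let $h$ be the largest integer with $4b^{3h}\le n/(2G)$. Either $G=1$ or $G\le2V/(b^4T)\le2n/b^4$. In both cases,
$$h\ge1,\qquad(1+G)T\le V,\qquad \frac n{2b^3}<Gn_0\le\frac n2.$$
Set
$$D=1+Kq+b,\qquad J=\Big\lfloor\frac{d-1}{D^2}\Big\rfloor,\qquad\tau=\Big\lfloor\frac T{b^8JGn_0}\Big\rfloor.$$
Here $D=b^{O(1)}$. For $C_0$ large, $J$ and $\tau$ are positive, and $J\ge d/(2D^2)$.

View $\mathbb R^d$ as $J$ blocks, each a copy of the $D\times D$ matrices with the Frobenius inner product. At least one spare coordinate remains.

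**The sequence.** Form $G$ groups of $n_0$ users, called *subjects*. The other users, at least $n/2$ of them, are *bystanders*. For a subject $i$ in group $g$, let
$$\phi_i=(1,\,z_i,\,\mathrm{bin}(g))\in\{0,1\}^D,$$
where $\mathrm{bin}(g)$ is a $b$-bit code of the group. Let the item $x_{i,j}$ equal $\phi_i\phi_i^\top/D$ in block $j$ and zero elsewhere. Its norm is at most 1.

Serve the users in round-robin order. For each block $j$, offer subject $i$ the list $\{0,x_{i,j}\}$ exactly $\tau$ times. This is possible because $J\tau\le2T/(b^5n)\le\lfloor T/n\rfloor$. All other rounds have the list $\{0\}$. The zero item pays 0, and the other items pay $\pm1$.

**User vectors.** Draw an independent tree from $\Pi$ for each pair $(g,j)$ of a group and a block. For a terminal $\omega$ of this tree and a subject $i$ in any group $g'$, define
$$\psi_\omega(i)=\|\mathrm{bin}(g')-\mathrm{bin}(g)\|^2+\sum_{vk\text{ a prefix of }\omega}(a_v^\top z_i-k)^2,$$
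where the prefixes include $\omega$ itself. This is an integer between 0 and $2bK^2$. It vanishes exactly when $g'=g$ and $\omega$ is the terminal of $i$.

The function $\psi_\omega$ is a sum of at most $2b$ squares of linear forms in $\phi_i$, with coefficients bounded by $K$. So $\psi_\omega(i)=\phi_i^\top\Theta_\omega\phi_i$ for a matrix satisfying $D(1+\|\Theta_\omega\|_F)\le b^{C}$, where $C$ is absolute.

Put $\gamma=b^{-C}/\sqrt d$. For $C_0$ large we have $\gamma\ge1/(\Lambda\sqrt d)$. We also have $\epsilon\le\gamma$, because $\tau\ge\lfloor\Lambda d/b^8\rfloor$. Define the *type* of $\omega$ as
$$\nu_\omega=\mathrm{sgn}(\omega)\,D\,(\epsilon\,e_1e_1^\top+\gamma\,\Theta_\omega),$$
where $\mathrm{sgn}(\omega)=\pm1$ according as $\omega$ is positive or negative. Its norm is at most $1/\sqrt d$.

Each user receives one type in each block $j$.

- A subject of group $g$ receives the type of its own terminal in tree $(g,j)$.
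- For every $g$ and every terminal $\omega$ of tree $(g,j)$, give $\nu_\omega$ to $\lfloor nb^{-|\omega|}/(2G(K+1))\rfloor$ bystanders. By (5) there are enough bystanders. Those left over receive any of these types.

The resulting vectors have norm at most 1. Use the spare coordinate to make every norm exactly 1.

**The gap.** A user with type $\nu_\omega$ in block $j$ gives item $x_{i,j}$ the expected payoff
$$\mathrm{sgn}(\omega)\,\big(\epsilon+\gamma\,\psi_\omega(i)\big).\tag6$$
Among all terminals of all trees of block $j$, exactly one has $\psi_\omega(i)=0$. So only one of the two values $\pm\epsilon$ occurs for this item. Every other value has the form $\pm(\epsilon+\gamma k)$ with an integer $1\le k\le2bK^2$. The $\gamma$-gap assumption therefore holds, and each item has $b^{O(1)}\le\Lambda$ clusters.

**The load.** Let $l_i$ be the length of subject $i$'s terminal in block $j$. Counting $i$ together with the bystanders of its type,
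$$|N_i(x_{i,j})|\ge\frac{n\,b^{-l_i}}{2G(K+1)}.$$
All users agree on the zero item. By (5) and the choice of $\tau$, the load is at most
$$T+JG\tau\cdot2G(K+1)\,b^3n_0\le T+\frac{2(K+1)}{b^5}\,GT\le(1+G)T\le V.$$

**The regret.** By (6), the rounds in which group $g$ is offered items of block $j$ form a copy of the game of Section B.1. The observations in all other rounds depend only on the other, independent trees, so a learner for this copy can simulate them. Lemma 7 thus applies to each of the $JG$ copies.

Since $\tau\ge T/(8b^8JGB^3)$, the regret averaged over the trees is at least
$$JG\cdot\frac{B^2\sqrt\tau}{4b^5}\ \ge\ \frac{\sqrt{JGBT}}{12\,b^9}.$$
Finally, $J\ge d/b^{O(1)}$, $B\ge(n/G)^{1/3}/(2b)$ and $G\ge V/(b^4T)$. Therefore
$$JGBT\ \ge\ b^{-O(1)}\,d\;V^{2/3}(nT)^{1/3}.$$
Some choice of the trees attains at least the average regret. Taking $C_0$ large enough proves the theorem. $\square$
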